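# Exponential Sample Lower Bounds for Template Discovery with Short Constants and Correlated Field Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The template discovery problem asks for the constant strings of a regular pattern, given strings in which the variables have been replaced by random text. We study how many strings any algorithm needs. The substituted characters are independent, with largest probability $1/c$. The lengths of the substituted fields have an arbitrary joint distribution, and each field is empty with probability at most a fixed $\varepsilon\in(0,1/2]$. For strings of length $L$ and constants of length at least $l$, which may repeat, we show that $\exp(\Omega(L/(lc^l)))$ strings are necessary. For $c>2$, $m$ variables and $l\le(1-\delta)\log_c(L/m)$, the optimal number is $(L/m)^{\Theta(m)}$ once $m$ and $L/m$ are large. We also show that for uniformly random binary fields, finding the *order* of known one-character constants requires $\exp(\Omega(L^{1/7}\log L))$ strings, even if no field is ever empty. The lower bounds are unconditional and allow unlimited computation.

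## 1 Introduction

Many collections of documents are made by filling the fields of one form. To extract their contents, we must first decide which parts belong to the form.

Ikeda, Yamada and Hirokawa [7] formalized this task as the *template discovery problem*. The form is a regular pattern, and its *template* is the set of its constant strings. Their linear time algorithm, substring amplification, looks for a peak in the distribution of substring frequencies. Their analysis takes the substituted characters to be independent, with probabilities at most $1/c$. It specifies no distribution for the lengths of the fields.

Their result has three restrictions. The constants must be long, no constant may occur inside another, and the order of the constants is not recovered. They suggest handling the second restriction by looking for several peaks. It is natural to hope that finer statistics and a polynomially larger sample would remove all three.

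Earlier work does not decide this. Rossmanith and Zeugmann [10] bound the expected time of one learning algorithm by a function exponential in the number of variables. Case et al. [4] learn regular patterns whose constants have one fixed length from polynomially many examples, under their own assumptions on the distribution. The known negative results concern computational hardness for general patterns [11] or examples chosen in the worst case [1]. We know of no published exponential sample lower bound for regular patterns with independent random characters.

In this paper, we show that this hope fails. First, consider the pattern $ux_1ux_2\cdots x_mu$, and the same pattern with its middle variable deleted. Their templates are $\{u\}$ and $\{u,uu\}$. We choose correlated field lengths, with each field only rarely empty, such that the two patterns generate almost the same distribution. If $|u|\le(1-\delta)\log_cL$ and $u$ repeats the most probable character, then $\exp(\Omega(L^\delta/\log L))$ strings are needed to tell them apart. For $c>2$, we also give an upper bound which matches the dependence on the number of variables. These patterns repeat a constant, so they lie outside Theorem 1 of [7]. They show that its first two restrictions cannot both be dropped.

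Next, we consider order. We construct two binary patterns with the same constants and multiplicities which are exponentially hard to distinguish, although all fields are nonempty. This is a trace reconstruction problem in which uniform bits are inserted at correlated positions. For independent deletions at a constant rate, quasipolynomially many traces suffice [3] and $n^{\Omega(\log\log n)}$ are necessary [9]. Our bound concerns a different channel, and rules out a quasipolynomial bound for it.

Several tools are borrowed. The first lower bound uses the standard method of matching moments. Expansions like that in Lemma 1 are used for permutation mixtures in [6]. The upper bound uses unbiased product estimators, as in population recovery [12]. The bound for order adapts Beigel's growth argument for ODD-MAX-BIT [2], with Markov's inequality applied as in [8].

## 2 Preliminaries

### 2.1 Patterns and Layouts

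Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$, and a distribution $\mu$ on $\Sigma$ with positive probabilities, the largest being $1/c$. For example, $\mu$ may be uniform or a power law. For a string $u$, let $\mu(u)$ be the product of the probabilities of its characters.

A *regular pattern* is $p=w_0x_1w_1\cdots x_mw_m$, with *constants* $w_i\in\Sigma^+$ and distinct variables $x_i$. The names of the variables are immaterial. The *template* of $p$ is $\{w_0,\dots,w_m\}$, and we write $\operatorname{con}(p)=w_0\cdots w_m$. The string substituted for a variable is its *field*. As in [7], a substitution may use the empty string.

A *layout* of $p$ is obtained by replacing each variable by zero or more copies of a new symbol $*$. We identify a layout with the distribution obtained by replacing its stars by independent characters drawn from $\mu$.

### 2.2 Measures and Polynomials

For a signed measure $\nu$ on a finite set, let $\|\nu\|=\sum_y|\nu(y)|$. This norm is multiplicative under the product $\otimes$. For distributions $P$ and $Q$, we have $\|P^{\otimes N}-Q^{\otimes N}\|\le N\|P-Q\|$. Hence an algorithm which identifies each of $P$ and $Q$ with probability at least $2/3$ from $N$ independent strings must have

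$$N\ge\frac{2}{3\|P-Q\|}.\tag{1}$$

We also use Markov's inequality [5]: a real polynomial $\varphi$ of degree at most $r$ satisfies

$$\max_{[0,n]}|\varphi'|\le\frac{2r^2}{n}\max_{[0,n]}|\varphi|.\tag{2}$$

## 3 Sample Size of Template Discovery

A *generator* of $p$ is a distribution on its layouts. A sample string is made by drawing a layout and then filling its stars. Thus the field lengths within a string may be correlated, but they do not depend on the substituted characters. Different sample strings are independent.

A variable whose field is always empty cannot be detected. We therefore call a generator *$\varepsilon$-erasing* if each field is empty with probability at most $\varepsilon$. It is *nonerasing* if $\varepsilon=0$.

**Definition 1 (Sample size).** $N_\varepsilon(L,m,l)$ is the least $N$ for which some algorithm, given $N$ sample strings, outputs the template with probability at least $2/3$ whenever

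- the pattern has at most $m$ variables, and its constants have length at least $l$;
- the generator is $\varepsilon$-erasing, and its layouts have length at most $L$.

The algorithm knows $\mu$ and all the parameters, and its running time is unrestricted. Our lower bounds hold even if it is given two candidate patterns together with their generators.

## 4 Bounds for Finding the Template

In this section, we first show that random text hides how many constants have been placed in it. We then use this to hide the index of an empty field.

A *slot* is a block of $W$ positions. An *unused* slot has distribution $\pi=\mu^{\otimes W}$. Let $\nu$ be a signed measure on $\Sigma^W$ with $\sum_y\nu(y)=1$, and put

$$\chi(\nu)=\sum_y\frac{(\nu(y)-\pi(y))^2}{\pi(y)}.$$

A *reservoir* with content $\nu$ consists of $K$ disjoint slots. For an integer $0\le a\le K$, its measure $R(a)$ is the average, over all sets of $a$ slots, of the product with $\nu$ in those slots and $\pi$ in the others. We say that it *holds* $a$ copies of $\nu$.

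**Lemma 1.** *Consider $h$ reservoirs on disjoint positions, the $i$th having $K_i$ slots and content $\nu_i$. For each $r\ge1$ there is a polynomial $\Pi$ of total degree less than $r$, with signed measures as coefficients, such that*

$$\|R_1(a_1)\otimes\cdots\otimes R_h(a_h)-\Pi(a_1,\dots,a_h)\|\le2\beta^r$$

*whenever $\Lambda=\sum_i a_i\sqrt{\chi(\nu_i)/K_i}$ satisfies $e\Lambda/\sqrt r\le\beta\le1/2$.*

*Proof.* Consider one reservoir. Let $X_s$ be the function $\nu/\pi-1$ applied to slot $s$. Under $\pi^{\otimes K}$, the $X_s$ are independent, with mean zero and variance $\chi=\chi(\nu)$. Let $\sigma_j$ be their $j$th elementary symmetric polynomial. Its monomials are orthogonal, so $\mathbb E\sigma_j^2=\binom Kj\chi^j$.

The density of $R(a)$ is the average of $\prod_{s\in T}(1+X_s)$ over sets $T$ of size $a$. A given set of size $j$ lies in $T$ with probability $\binom aj/\binom Kj$. Therefore $R(a)=\sum_{j=0}^K\binom ajE_j$, where $E_j$ has density $\sigma_j/\binom Kj$. We have $\|E_0\|=1$. For $j\ge1$, Cauchy–Schwarz and $\binom Kj\ge(K/j)^j$ give

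$$\|E_j\|\le(j\chi/K)^{j/2}.$$

Multiply the $h$ expansions, and let $\Pi$ consist of the terms with $j_1+\cdots+j_h<r$. For $s\ge r$, the terms with $j_1+\cdots+j_h=s$ have total norm at most

$$\sum_{j_1+\cdots+j_h=s}\ \prod_i\frac{a_i^{j_i}}{j_i!}\left(\frac{s\chi(\nu_i)}{K_i}\right)^{j_i/2}=\frac{s^{s/2}\Lambda^s}{s!}\le\left(\frac{e\Lambda}{\sqrt s}\right)^s\le\beta^s.$$

Summing over $s\ge r$ proves the lemma. ∎

**Theorem 1.** *Let $u\in\Sigma^l$ with $l\ge1$, let $0<\varepsilon\le1/2$, and put $\lambda=L\mu(u)/(l+1)$. Let $r$ be an integer with $1\le r\le\varepsilon^2\lambda/40000$. Then there is $n\le12r/\varepsilon$ with the following property. The pattern*

$$p=ux_1ux_2\cdots x_{2n+1}u$$

*and the pattern $q$ obtained by deleting $x_{n+1}$ have $\varepsilon$-erasing generators whose distributions $P$ and $Q$ satisfy*

$$\|P-Q\|\le4\left(\frac{10^4r}{\varepsilon^2\lambda}\right)^{r/2}.$$

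*Every layout used has length $L$ and at most $\lfloor r/2\rfloor+1$ empty fields.*

*Proof.* Put

$$b=\lceil2/\varepsilon\rceil,\qquad n=2b(r+1),\qquad K=\left\lfloor\frac{L}{4(l+1)}\right\rfloor.$$

Then $n\le12r/\varepsilon$. The assumption on $r$ gives $K\ge L/(8(l+1))\ge\lambda/8\ge n$.

(1) First, we define the layouts. For $0\le i\le r$, let $I_i=\{2bi+1,\dots,2bi+b\}$. Let $t=(t_0,\dots,t_r)$ range over $I_0\times\cdots\times I_r$.

The block $Z(t)$ consists of $n$ copies of $u$, numbered from $1$. Copy $s$ is followed by one star, unless $s=t_i$ for an even $i$, in which case it is followed by nothing. The length of $Z(t)$ does not depend on $t$. Since $t_r<n$, the block ends with a star.

Let $R$ be a reservoir of $K$ consecutive slots of width $l+1$, with content $u*$. For $0\le a\le n$, define

$$M(t,a)=(u*\cdots*)\otimes R(n-a)\otimes Z(t)\otimes R(a)\otimes u.$$

Since $(2K+n+2)(l+1)\le L$, we can choose a fixed positive number of stars in the first factor so that the length is $L$. There are always $2n+2$ copies of $u$, so $M(t,a)$ is a mixture of layouts of $p$.

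Copy $s$ of $Z(t)$ is followed by the variable $x_{n+1+s-a}$. Hence the empty fields are exactly those of

$$x_{n+1+t_i-a}\qquad(i\text{ even}).\tag{3}$$

(2) Next, we define the generators. Put

$$\alpha_j(t)=\prod_{i\ne j}(t_j-t_i)^{-1}.$$

The sign of $\alpha_j(t)$ is $(-1)^{r-j}$. Comparing coefficients of degree $r$ in Lagrange's interpolation formula gives

$$\sum_{j=0}^r\alpha_j(t)\varphi(t_j)=0\qquad(\deg\varphi<r).\tag{4}$$

Taking $\varphi=1$, we obtain

$$H:=\sum_t\sum_{j\text{ odd}}|\alpha_j(t)|=\sum_t\sum_{j\text{ even}}|\alpha_j(t)|.$$

The generator of $p$ chooses a pair $(t,j)$ with $j$ odd, with probability $|\alpha_j(t)|/H$, and then draws a layout from $M(t,t_j)$. The generator of $q$ does the same with $j$ even.

By (3), the field of $x_{n+1}$ is empty exactly when $j$ is even. So it is never empty in the first generator, and the second generator produces only layouts of $q$.

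(3) We check the other variables. Fix $d\ne0$, and condition on $j$ and $t_j$. The field of $x_{n+1+d}$ can be empty only if $t_i=t_j+d$ for some $i\ne j$. At most one interval $I_i$ contains $t_j+d$.

The conditional probability of $t_i=s$ is proportional to $1/|s-t_j|$ on $I_i$. These $b$ distances are consecutive integers greater than $b$, so they are within a factor $2$ of each other. Each value therefore has probability at most $2/b\le\varepsilon$. Thus both generators are $\varepsilon$-erasing.

(4) Finally, we estimate the distance. By construction,

$$Q-P=\frac{(-1)^r}{H}\sum_t\sum_j\alpha_j(t)M(t,t_j).$$

We have $\chi(u*)=1/\mu(u)-1$, so $\chi(u*)/K\le8/\lambda$. The two reservoirs together hold $n$ copies. In Lemma 1, therefore,

$$\frac{e^2\Lambda^2}{r}\le\frac{8e^2n^2}{\lambda r}\le\frac{1152e^2r}{\varepsilon^2\lambda}\le\frac{10^4r}{\varepsilon^2\lambda}=:\beta^2\le\frac14.$$

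For each fixed $t$, the measure $M(t,a)$ is thus within $2\beta^r$ of a polynomial in $a$ of degree less than $r$. By (4), this polynomial contributes nothing to $Q-P$. Since $\sum_{t,j}|\alpha_j(t)|=2H$, we obtain $\|P-Q\|\le4\beta^r$. ∎

The two templates are $\{u\}$ and $\{u,uu\}$, and both patterns have at most $25r/\varepsilon$ variables. Let $u$ repeat the most probable character, so that $\lambda=L/((l+1)c^l)$. Then (1) gives

$$N_\varepsilon(L,m,l)\ge\frac16\left(\frac{\varepsilon^2\lambda}{10^4r}\right)^{r/2}\quad\text{for integers }1\le r\le\min\left\{\frac{\varepsilon m}{25},\frac{\varepsilon^2\lambda}{40000}\right\}.\tag{5}$$

Taking $m=L$, which leaves the number of variables unrestricted, and the largest allowed $r$, we get the following.

**Corollary 1.** *For $0<\varepsilon\le1/2$ and $\varepsilon^2L\ge40000(l+1)c^l$,*

$$N_\varepsilon(L,L,l)\ge\frac1{12}\,2^{\varepsilon^2L/(40000(l+1)c^l)}.$$

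For fixed $\varepsilon$ and $l$, this is $2^{\Omega(L)}$. For fixed $\varepsilon,\delta>0$ and $l\le(1-\delta)\log_cL$, it is $\exp(\Omega(L^\delta/\log L))$.

Very few empty fields suffice to defeat any given polynomial sample size. In the same range of $l$, fix $k$ and take $\varepsilon=L^{-\delta/3}$ and $r=2k-1$. Each string then has at most $k$ empty fields, while (5) gives $L^{\Omega(\delta k)}$ for large $L$.

Next, we show that (5) has the right dependence on the number of variables.

**Theorem 2.** *Let $c>2$ and $1\le m\le L$. Suppose that a pattern has at most $m$ variables, and that its generator is $1/2$-erasing with layouts of length at most $L$. Then $O(L(eL/m)^{2m})$ strings suffice to find the whole pattern with probability at least $2/3$.*

*Proof.* For characters $a,b$, put $f_a(b)=1$ if $b=a$, and $f_a(b)=-\mu(a)/(1-\mu(a))$ otherwise. Then $f_a$ has mean zero under $\mu$. For $b\ne a$, we have $|f_a(b)|\le\rho:=1/(c-1)<1$.

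For a candidate pattern $q$, define

$$Y_q(y)=\sum_{z'}\ \prod_{i:\,z'_i\ne*}f_{z'_i}(y_i),$$

where $z'$ ranges over the layouts of $q$ of length $|y|$. Such a layout is determined by the starting positions of all constants but the first. Hence $|Y_q|\le(eL/m)^m$.

Let $y$ be drawn from a layout $z$ of a pattern $p$ with $|\operatorname{con}(p)|\le|\operatorname{con}(q)|$. The term of $z'$ has mean zero if $z'$ has a character where $z$ has a star. So a term with nonzero mean has exactly the same star positions as $z$. There is at most one such term. It equals $1$ if $z'=z$, and has absolute value at most $\rho$ otherwise. Thus $\mathbb EY_q=1$ if $z$ is a layout of $q$, and $\mathbb EY_q\le\rho$ if it is not.

Given two distinct candidates, name them so that $|\operatorname{con}(p)|\le|\operatorname{con}(q)|$. If $\operatorname{con}(p)=\operatorname{con}(q)$, name them so that $p$ has a variable at a place where $q$ has none. In either case, a layout drawn for $p$ is a layout of $q$ with probability at most $1/2$. Therefore $Y_q$ has mean $1$ under every generator of $q$, and mean at most $(1+\rho)/2$ under every $1/2$-erasing generator of $p$.

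We compare the two candidates by testing the sample mean of $Y_q$ against $(3+\rho)/4$. By Hoeffding's inequality, the true pattern loses a given comparison with probability at most $\exp(-\Omega(N(eL/m)^{-2m}))$. There are at most $(2|\Sigma|)^L$ candidates. With the stated sample size, the true pattern wins all its comparisons with probability at least $2/3$. We output the candidate which does so. ∎

**Corollary 2.** *Fix $\mu$ with $c>2$, $0<\varepsilon\le1/2$ and $0<\delta<1$. There is a constant $\kappa$ such that*

$$N_\varepsilon(L,m,l)=(L/m)^{\Theta(m)}$$

*whenever $\kappa\le m\le L/\kappa$ and $1\le l\le(1-\delta)\log_c(L/m)$.*

*Proof.* For large $\kappa$, we have $L\le(L/m)^m$ and $e\le L/m$. The upper bound then follows from Theorem 2.

For the lower bound, take $r=\lfloor\varepsilon m/25\rfloor$. Then $\lambda/r\ge(L/m)^\delta/(l+1)$. For large $\kappa$, we get $r\ge\varepsilon m/50$ and $\varepsilon^2\lambda/(10^4r)\ge(L/m)^{\delta/2}\ge4$. So (5) applies and gives the claim. ∎

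## 5 A Lower Bound for Finding the Order

In this section, no field is empty. We take $\Sigma=\{0,1\}$ with $\mu$ uniform.

Let $p_M$ and $q_M$ be the patterns whose constants are single characters and for which

$$\operatorname{con}(p_M)=0\,(0110)^M\,01\,0,\qquad\operatorname{con}(q_M)=0\,(0110)^M\,10\,0.$$

They differ only in the order of two consecutive constants.

### 5.1 A Relation between the Two Orders

Let $d\ge2$, and consider a slot of width $2d+3$. For even positions $i<j$, let $A(i,j)$ have $0$ at $i$, $1$ at $j$, and stars elsewhere. Let $B(i,j)$ have the two characters exchanged. We call these *units* of types $A$ and $B$. Put

$$A_{\rm short}=\frac1d\sum_{i=1}^dA(2i,2i+2),\qquad A_{\rm long}=A(2,2d+2),$$

and define $B_{\rm short}$ and $B_{\rm long}$ in the same way.

**Lemma 2.** *We have*

$$\frac{dA_{\rm short}-A_{\rm long}}{d-1}=\frac{dB_{\rm short}-B_{\rm long}}{d-1}=:C.\tag{6}$$

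*The signed measure $C$ has total sum $1$, and $\chi(C)=(d+1)/(d-1)^2$.*

*Proof.* Put $\xi_i=(-1)^{y_i}$. Relative to the uniform distribution, $A(i,j)$ and $B(i,j)$ have densities $1\pm(\xi_i-\xi_j)-\xi_i\xi_j$. On each side of (6), the linear terms telescope and cancel. Both sides have density

$$1+\frac{\xi_2\xi_{2d+2}-\sum_{i=1}^d\xi_{2i}\xi_{2i+2}}{d-1}.$$

The $d+1$ products here are orthonormal and have mean zero, which gives the other assertions. ∎

Thus $C$ can be read in either order. It has a negative coefficient, so a generator cannot use it directly. We use it instead to show that any test separating the two patterns must take values of exponentially different sizes.

### 5.2 Growth of a Separating Test

**Theorem 3.** *Let $r$ be a sufficiently large integer and $M=4r^3$. With uniform binary characters, $p_M$ and $q_M$ have nonerasing generators, with layouts of a common length $L=O(r^7)$, whose distributions satisfy $\|P-Q\|\le r^{-r/3}$. Consequently, distinguishing them requires $\exp(\Omega(L^{1/7}\log L))$ strings.*

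*Proof.* Put $n=4r^2$, $d=8n+1$ and $K=2n$. Then $M=rn$, and Lemma 2 gives $\chi(C)\le1/(2n)$. Put $\beta=2e/\sqrt r\le1/2$ and $\eta=2\beta^r$.

(1) First, we divide the positions. The first and last positions contain $0$. Between them lie a *bank* and then *zones* $0,1,\dots,r$.

The bank is a reservoir of $15M^2$ slots of width $9$, with content ${*}0{*}1{*}1{*}0{*}$. This content has $\chi=15$.

Each zone has $K$ *main* slots. Each main slot is immediately preceded by its own $K$ *spare* slots. All slots in a zone have width $2d+3$. The total length is $L=O(M^2+rK^2d)=O(r^7)$.

(2) Next, we choose a test. Let $\mathcal P$ and $\mathcal Q$ be the sets of distributions given by nonerasing generators of $p_M$ and $q_M$ with layouts of length exactly $L$. These sets are compact and convex. Let $\Delta$ be the distance between them in our norm.

If $\Delta<24\eta$, we are done for large $r$. So assume that $\Delta\ge24\eta$.

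By the minimax theorem, some function $f_0:\{0,1\}^L\to[-1,1]$ has its least mean on $\mathcal P$ at least $\Delta$ above its greatest mean on $\mathcal Q$. Subtract the midpoint of these two means from $f_0$, divide by $2$, and call the result $f$. The linear functional $g(\nu)=\sum_yf(y)\nu(y)$ satisfies

$$|g(\nu)|\le\|\nu\|,\qquad g\ge\Delta/4\text{ on }\mathcal P,\qquad g\le-\Delta/4\text{ on }\mathcal Q.\tag{7}$$

A *configuration of stage $i$* is a distribution of the following form.

- The bank holds $a$ copies, where $M-in\le a\le M$.
- Zones $0,\dots,i$ contain fixed units whose types, from left to right, spell $(AB)^{M-a}A$ or $(AB)^{M-a}B$. All other slots in the zones are unused.
- The last unit lies in a main slot of zone $i$, and the spare slots of that main slot are unused.

A configuration belongs to $\mathcal P$ if its last unit has type $A$, and to $\mathcal Q$ otherwise. There is a configuration of stage $0$, and by (7) it has $|g|\ge\Delta/4\ge6\eta$.

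We claim that if $i<r$ and a configuration of stage $i$ has $|g|=G\ge6\eta$, then some configuration of stage $i+1$ has $|g|\ge nG$.

(3) To prove the claim, we move constants out of the bank. Note that $a\ge n$. For $0\le k\le n$, define a signed measure $\nu_k$ by letting the bank hold $a-k$ copies and making one of the following changes.

- If the last unit has type $A$, let the main slots of zone $i+1$ form a reservoir holding $2k$ copies of $C$.
- If it has type $B$, let that reservoir hold $k$ copies of $C$. Let the spare slots just before the last unit form another reservoir holding $k$ copies of $C$.

Then $\nu_0$ is the given configuration. In Lemma 1, the bank contributes at most $1$ to $\Lambda$. The copies of $C$ contribute $2k\sqrt{\chi(C)/K}\le1$. All positions outside the reservoirs carry a fixed distribution. Hence there is a real polynomial $\varphi$ of degree less than $r$ with

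$$|g(\nu_k)-\varphi(k)|\le\eta\qquad(k=0,\dots,n).$$

Let $\Phi=\max_{[0,n]}|\varphi|$, so that $\Phi\ge G-\eta$. By (2), $|\varphi'|\le\Phi/2$ on $[0,n]$. Every point of this interval is within distance $1$ of an odd integer in it. So some odd $k$ satisfies

$$|g(\nu_k)|\ge\frac{G-\eta}{2}-\eta\ge\frac G4.$$

The measure $\nu_k$ is an average over the positions of the $2k$ copies of $C$. Fix positions for which $|g|\ge G/4$. The rightmost copy lies in a main slot of zone $i+1$, whose spare slots are unused.

(4) Finally, we replace the copies of $C$ by units. With $b=M-a$, the zones now spell

$$(AB)^bA\,C^{2k}\qquad\text{or}\qquad(AB)^b\,C^kB\,C^k.$$

We can assign types to all copies of $C$ except the rightmost so that the word becomes $(AB)^{b+k}C$. In the second case, this uses that $k$ is odd.

Expand each of these $2k-1$ copies into units of its assigned type, using (6). The absolute values of the coefficients sum to

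$$\left(\frac{d+1}{d-1}\right)^{2k-1}\le\left(1+\frac1{4n}\right)^{2n}<2.$$

Some choice of units therefore has $|g|\ge G/8$. Fix it, and let $h(\nu)$ be the value of $g$ when the remaining copy of $C$ is replaced by $\nu$. Then $h$ is linear and $|h(C)|\ge G/8$.

Putting any unit in this slot gives a configuration of stage $i+1$. By (7), $h(A_{\rm short})>0>h(B_{\rm short})$. If $h(C)\ge G/8$, then (6) gives

$$h(B_{\rm long})=d\,h(B_{\rm short})-(d-1)h(C)\le-nG.$$

If $h(C)\le-G/8$, it gives

$$h(A_{\rm long})=d\,h(A_{\rm short})-(d-1)h(C)\ge nG.$$

This proves the claim.

Applying the claim $r$ times gives a distribution with $|g|\ge n^r\Delta/4$. By (7), this value is at most $1$. Thus $\Delta\le4n^{-r}\le r^{-r/3}$, and the sample bound follows from (1). ∎

## 6 Conclusion

We studied template discovery with independent characters and arbitrarily correlated field lengths. If constants may repeat and may have length at most $(1-\delta)\log_cL$, and fields are occasionally empty, no algorithm succeeds with polynomially many strings. In the range of Corollary 2, the optimal sample size is $(L/m)^{\Theta(m)}$. Over uniform bits, the order of the constants can require $\exp(L^{\Omega(1)})$ strings even when the template is known and every field is nonempty.

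Both lower bounds use correlations between field lengths, and we do not claim them for independent lengths. We have not proved an upper bound matching Corollary 1 for constants of length near or above $\log_cL$. It also remains to find the best exponent in Theorem 3, and to decide whether a similar bound holds over larger alphabets, where identity (6) fails.
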